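\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}

\title{Gaussian Belief Propagation with Local Clusters Converges on Planar Networks, but Not in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gaussian belief propagation (GBP) for the distributed linear Gaussian model converges whenever the factor graph has at most one loop, yet it can diverge on a network of three agents. We ask how large the clusters of a factorization must be for unmodified GBP to converge on every model of signal-to-noise ratio at most $s$ on a given network. We prove three results. First, on planar networks, and on all networks that exclude a fixed minor, clusters of diameter $O(\sqrt{s}\log s)$ suffice, and the spectral radius of the iteration is at most $1-1/(18\sqrt s)$, whatever the size of the network. The same holds for every Gaussian Markov random field of condition number at most $s$ on such a network, with no walk-summability assumption. Second, on any network and any cluster graph, two loops of length at most $b$ that the clustering keeps independent make GBP diverge, with any damping factor, for a vector-valued model of signal-to-noise ratio $O(b^2)$. Third, on the $d$-dimensional grid of side $L\ge\sqrt s$ with vector-valued agents, the least sufficient cluster size for large $s$ is of order $\sqrt{s}\,L^{d-2}$, up to a factor $\log s$. Exact inference by a junction tree needs size of order $L^{d-1}$.
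\end{abstract}

\section{Introduction}

Let
$$
q(x)\propto\exp\Big\{-\frac12x^TJx+h^Tx\Big\},\qquad J\succ0,
$$
be a Gaussian density whose variables belong to the agents of a network. Each agent wants its part of the mean $\mu=J^{-1}h$ and its diagonal block of the covariance $J^{-1}$. Gaussian belief propagation (GBP) estimates them by passing messages between the factors of $q$, and its means are exact whenever it converges \cite{WF}. The difficulty is to guarantee convergence.

For the pairwise factorization of a Gaussian Markov random field (GMRF), the standard guarantees are diagonal dominance, walk-summability and convex decomposability \cite{WF,MJW,MVR}; see also \cite{LW}. Du, Ma, Wu, Kar and Moura \cite{Du,DuJ} showed that a different factorization of the same density can succeed where these conditions fail. They factor $q$ into the priors and likelihoods of a linear Gaussian model. The message information matrices then always converge, and the means converge if and only if a certain matrix $Q$ has spectral radius $\rho(Q)<1$. They proved that this holds for all coefficients when the factor graph is a forest together with a single loop.

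With more loops this guarantee is lost. Take three mutually adjacent agents with standard normal priors, each observing $\sqrt3(x_1+x_2+x_3)$ in unit noise. In the recursion of \cite{Du}, the variable-to-factor and factor-to-variable inverse variances converge to $3$ and $1$. A constant error in the message means is then multiplied by $-4/3$ at every iteration.

The usual remedy is to merge factors into clusters and to run GBP on a cluster graph \cite{KF,MKGD}. A junction tree always works, but on a $d$-dimensional grid of side $L$ it needs clusters of order $L^{d-1}$ agents. For smaller clusters, the closest earlier results are those of Kamper, Steel and du Preez \cite{Kamper} and of Fanaskov \cite{Fanaskov}. They give block versions of walk-summability, which have to be checked for each model and each clustering. The hierarchical scheme of \cite{HGBP} also comes with a spectral radius criterion, and other remedies change the update rule \cite{JBD,RT}. These results do not say how large the clusters must be for GBP itself to converge. Decay of correlations alone does not settle this. However large the clusters are, strongly coupled short loops remain wherever three of them meet.

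In this paper, we answer the question for all models of signal-to-noise ratio (SNR) at most $s$ simultaneously. On planar networks, and on every class that excludes a minor, clusters of diameter $O(\sqrt s\log s)$ make GBP converge, at a rate independent of the network (Theorem~\ref{planar}). The clusters depend only on the topology and on $s$. We also construct such a factorization for every positive definite GMRF on these networks. On the grid $\{1,\dots,L\}^d$, with $d\ge2$ and vector-valued agents, we show that the least sufficient cluster size $w_d(L,s)$ satisfies
\begin{equation}\label{law}
c_d\,\min\{\sqrt s,\,L\}\,L^{d-2}\;\le\; w_d(L,s)\;\le\; C_d\,\min\{\sqrt s\log s,\,L\}\,L^{d-2}
\end{equation}
once $s$ exceeds an absolute constant (Theorem~\ref{grid}). At fixed SNR, loopy message passing therefore saves exactly one factor of $L$ over a junction tree. Clusters of bounded size suffice in two dimensions and do not suffice in three.

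Both bounds come from making the single-loop theorem of \cite{Du} local. If the clusters have three colors and clusters of equal color are far apart, then each small region sees at most one loop of the cluster graph, and we show that this is enough (Theorem~\ref{three}). Conversely, two independent loops in one small region are enough for divergence (Theorem~\ref{two}), and a counting argument shows that small clusters cannot avoid them. The proofs borrow polynomial decay estimates \cite{DMS}, an energy balance in the spirit of Lions's analysis of Schwarz methods \cite{Lions}, the Assouad--Nagata dimension of minor-closed classes \cite{Bonamy,Liu,Distel}, and Gromov's filling method \cite{Gromov,Karasev}.

\section{Distributed Inference with GBP on Cluster Graphs}

The network is a finite connected graph $G$ on a set $\mathcal V$ of agents. Distances and diameters of sets of agents are measured in $G$, and $\mathcal N(n)$ consists of $n$ and its neighbors. Agent $n$ has an unknown vector $x_n$ and observes
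$$
y_n=\sum_{i\in\mathcal N(n)}A_{n,i}x_i+z_n .
$$
The $x_i$ and $z_n$ are independent centered Gaussian vectors with covariances $W_i\succ0$ and $R_n\succ0$. Their dimensions are arbitrary, as in \cite{DuJ}, and the blocks $A_{n,i}$ may vanish. The \emph{SNR} of the model is the squared operator norm $\|R^{-1/2}AW^{1/2}\|^2$. After a change of coordinates at each agent we may assume $W=I$ and $R=I$. The posterior then has $J=I+A^TA$ and $h=A^Ty$.

\begin{definition}\label{cg}
A \emph{cluster graph} is a finite graph $H$ without self-loops. Each node $c$ carries a nonempty cluster $V_c\subseteq\mathcal V$, and each edge $e$ between $c$ and $c'$ carries a nonempty separator $S_e\subseteq V_c\cap V_{c'}$. For every agent $i$, the nodes and edges that contain $i$ form a nonempty tree $T_i$. The \emph{width} of $H$ is $\max_c|V_c|$. A \emph{factorization on $H$} is a decomposition $J=\sum_cJ_c$, $h=\sum_ch_c$, where $J_c$ and $h_c$ involve only the variables of $V_c$, and $J_c\succ0$ on these variables.
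\end{definition}

A \emph{cluster graph of the network} also assigns each observation $n$ to a node $c(n)$ with $\mathcal N(n)\subseteq V_{c(n)}$. It divides the prior of each agent $i$ among the nodes of $T_i$, with positive weights $\omega_{c,i}$ that sum to one. With $A_n$ the $n$th block row of $A$, the linear Gaussian model then has the factorization
\begin{equation}\label{fact}
J_c=\operatorname{diag}(\omega_{c,i}I)_{i\in V_c}+\sum_{n:\,c(n)=c}A_n^TA_n,\qquad h_c=\sum_{n:\,c(n)=c}A_n^Ty_n .
\end{equation}
Other weights only shift the information matrices below by constants. The factor graph of \cite{Du} is the case with clusters $\{i\}$ and $\mathcal N(n)$. A junction tree is the case where $H$ is a tree.

Messages are Gaussian functions of the separator variables, written in information form. Node $c$ sends $(J_{c\to e},h_{c\to e})$ along $e$. It receives $(J_{e\to c},h_{e\to c})$, which is the message sent by the other end of $e$. Let $E_e$ extend a vector on $S_e$ by zeros, and put
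$$
\Lambda^{(\ell)}_{c,e}=J_c+\sum_{e'\ni c,\;e'\ne e}E_{e'}J^{(\ell-1)}_{e'\to c}E_{e'}^T .
$$
Marginalizing the product of the local factor and the other incoming messages gives
\begin{align}
J^{(\ell)}_{c\to e}&=\Big(E_e^T\big[\Lambda^{(\ell)}_{c,e}\big]^{-1}E_e\Big)^{-1},\label{Jup}\\
h^{(\ell)}_{c\to e}&=J^{(\ell)}_{c\to e}E_e^T\big[\Lambda^{(\ell)}_{c,e}\big]^{-1}\Big(h_c+\sum_{e'\ni c,\;e'\ne e}E_{e'}h^{(\ell-1)}_{e'\to c}\Big).\label{hup}
\end{align}
The belief of node $c$ has covariance and mean
\begin{equation}\label{belief}
P^{(\ell)}_c=\Big(J_c+\sum_{e\ni c}E_eJ^{(\ell)}_{e\to c}E_e^T\Big)^{-1},\qquad
\mu_c^{(\ell)}=P_c^{(\ell)}\Big(h_c+\sum_{e\ni c}E_eh^{(\ell)}_{e\to c}\Big).
\end{equation}
We say that \emph{GBP converges} if the messages have a limit for all data, all initial matrices $J^{(0)}_{c\to e}\succeq0$ and all initial vectors $h^{(0)}_{c\to e}$.

\section{GBP Convergence Analysis}

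The recursion (\ref{Jup}) does not involve the vectors $h_{c\to e}$, so we treat it first. Section~\ref{prelim} restates known arguments \cite{Du,DuJ,WF} for cluster graphs. The new convergence results follow it. Throughout, $|\cdot|$ denotes the Euclidean norm of a vector, and logarithms are natural.

\subsection{Convergence Analysis of the Message Information Matrix}\label{prelim}

\begin{lemma}\label{var}
For any factorization on a cluster graph, (\ref{Jup}) converges to the same positive definite fixed point from every positive semidefinite initial value.
\end{lemma}

\begin{proof}
We have $x^TJ^{(\ell)}_{c\to e}x=\min\{u^T\Lambda^{(\ell)}_{c,e}u:E_e^Tu=x\}$. Hence the update map $\mathcal F$ is monotone and concave, $\mathcal F(0)\succ0$, and
\begin{equation}\label{schur}
J^{(\ell)}_{c\to e}\preceq E_e^T\Lambda^{(\ell)}_{c,e}E_e .
\end{equation}
The iterates from $0$ increase. Applying (\ref{schur}) repeatedly along the finite tree $T_i$ bounds their diagonal blocks at agent $i$ by $\sum_c(J_c)_{ii}=J_{ii}$. They therefore converge to a fixed point $J^*\succ0$.

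Choose $0<\eta<1$ with $\mathcal F(0)\succeq\eta J^*$. For $t\ge0$, concavity gives
$$
\mathcal F((1+t)J^*)\preceq(1+t)J^*-t\mathcal F(0)\preceq(1+(1-\eta)t)J^*.
$$
Any initial value lies between $0$ and some $(1+t)J^*$, so monotonicity completes the proof.
\end{proof}

From now on, matrices without an iteration index are taken at this fixed point. Let $P_e=(J_{c\to e}+J_{e\to c})^{-1}$. Multiplying the identity $P_c=\Lambda_{c,e}^{-1}-\Lambda_{c,e}^{-1}E_eJ_{e\to c}E_e^TP_c$ by $J_{c\to e}E_e^T$ gives
$$
P_e^{-1}E_e^TP_c=J_{c\to e}E_e^T\Lambda_{c,e}^{-1},\qquad\text{and hence}\qquad E_e^TP_cE_e=P_e .
$$
In the coordinates $\xi_{c\to e}=P_eh_{c\to e}$, the recursion (\ref{hup}) at the fixed point becomes
\begin{equation}\label{Q}
\xi^{(\ell)}_{c\to e}=E_e^TP_ch_c+\sum_{e'\ni c,\;e'\ne e}Q_{e,e'}\,\xi^{(\ell-1)}_{e'\to c},\qquad Q_{e,e'}=E_e^TP_cE_{e'}P_{e'}^{-1}.
\end{equation}
Let $Q$ be the matrix of this recursion. It is indexed by directed edges, and it has the form studied in \cite{WaFu}. By (\ref{belief}) and (\ref{Q}),
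\begin{equation}\label{edge}
E_e^T\mu_c^{(\ell)}=\xi^{(\ell+1)}_{c\to e}+\xi^{(\ell)}_{e\to c}.
\end{equation}

\begin{proposition}\label{basic}
For any factorization on a cluster graph:
\begin{enumerate}
\item[(a)] If the messages have a limit, then the belief means converge to the exact means.
\item[(b)] If $\rho(Q)<1$, then GBP converges.
\item[(c)] If $\rho(Q)>1$, then the belief means are unbounded for $J^{(0)}=J^*$ and almost every $h^{(0)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In the limit, (\ref{edge}) shows that adjacent nodes agree on their separator. Each $T_i$ is connected, so the $\mu_c$ are restrictions of one vector $\mu$. Sum the equations $P_c^{-1}\mu_c=h_c+\sum_eE_eh_{e\to c}$ over the nodes, and subtract $P_e^{-1}E_e^T\mu=h_{c\to e}+h_{e\to c}$ for each edge. The result is $J\mu=h$.

(b) By Lemma~\ref{var}, (\ref{hup}) is an affine recursion whose coefficients converge. In a suitable norm its linear parts are eventually uniform contractions, so it converges.

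(c) Let $Q\xi=\lambda\xi$ with $\xi\neq0$ and $|\lambda|>1$. Adding $\xi$ to the initial value changes (\ref{edge}) by $\lambda^\ell(\lambda\xi_{c\to e}+\xi_{e\to c})$. If this vanished at both ends of every edge, then $(\lambda^2-1)\xi=0$. So the real or imaginary part of $\xi$ produces an unbounded change. The initial values with bounded means thus lie in a proper affine subspace.
\end{proof}

We also need the unwrapped model of Weiss and Freeman \cite{WF}, in its infinite form; compare \cite{Watanabe} for pairwise models. Let $\T$ be the universal covering tree of $H$, taking components separately if necessary. Each $T_i$ lifts to disjoint copies of itself, and we give each copy its own copy of $x_i$. Placing $J_c$ at every node over $c$ and summing defines a bounded operator $\widetilde J$ on square-summable vectors. It is bounded below by a positive constant. Put $\widetilde P=\widetilde J^{-1}$.

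\begin{lemma}\label{unwrap}
The block of $\widetilde P$ on the variables of a node over $c$ is $P_c$. If variables $u$ and $v$ occur at nodes on opposite sides of an edge $e$ of $\T$, then
\begin{equation}\label{markov}
\widetilde P[u,v]=\widetilde P[u,S_e]\,P_e^{-1}\,\widetilde P[S_e,v].
\end{equation}
\end{lemma}

\begin{proof}
Fix a node $p$ over $c$. Let $\widetilde J_k$ be the sum over the nodes within distance $k$ of $p$, extended by the identity on the remaining variables. These operators and their inverses are uniformly bounded, and $\widetilde J_k\to\widetilde J$ strongly. Hence $\widetilde J_k^{-1}\to\widetilde P$ strongly.

The ball of radius $k$ is a junction tree. In it, the two sides of an edge are conditionally independent given the separator, and the covariance at $p$ is $P_c^{(k)}$ computed from $J^{(0)}=0$. Let $k\to\infty$ and use Lemma~\ref{var}.
\end{proof}

\subsection{Convergence Analysis of the Message Mean}

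\begin{definition}\label{col}
A cover of $\mathcal V$ by sets $V_c$ is \emph{three-colored with gap $D>0$} if each set has color $1$, $2$ or $3$, and distinct sets of the same color are at distance greater than $D$. Its cluster graph has one node for each set. Two sets of colors $\{1,2\}$ or $\{2,3\}$ have their intersection as separator. Two sets of colors $\{1,3\}$ have as separator the agents of their intersection that lie in no set of color $2$. Edges with empty separator are omitted.
\end{definition}

The sets that contain an agent $i$ have distinct colors, and $T_i$ is the path through them in increasing order of color. So this is a cluster graph. Its number of loops can be proportional to its number of nodes.

\begin{theorem}\label{three}
Consider a factorization on the cluster graph of a three-colored cover with gap $D$. Suppose that $I\preceq J_c\preceq\kappa I$ for every $c$, and that $(J_c)_{ij}=0$ whenever $\dist(i,j)>2$. If
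$$
D\ge5\sqrt\kappa\,\log(10\kappa),
$$
then $\rho(Q)\le1-1/(6\sqrt\kappa)$, and GBP converges.
\end{theorem}

\begin{proof}
The edges at a node fall into two \emph{classes}, according to the color of their other end. Separators in the same class are at distance greater than $D$. At a node of color $1$ or $3$, all separators are pairwise disjoint. Write $Q=Q_0+Q_1$, where $Q_0$ contains the blocks $Q_{e,e'}$ with $e$ and $e'$ in the same class. We show that $Q_0$ is small and that $Q_1$ loses energy.

\emph{Step 1: the norm.} Since $J_c\succeq I$, every information matrix is at least $I$. By (\ref{schur}) and disjointness, $J_{c\to e}\preceq\kappa I$ if $c$ has color $1$ or $3$. If $c$ has color $2$, then $S_e$ meets only separators of the other class. These are pairwise disjoint and their incoming matrices are at most $\kappa I$, so $J_{c\to e}\preceq2\kappa I$. In particular, $P_e^{-1}\preceq3\kappa I$. We weight each message by the information matrix that travels in the \emph{opposite} direction:
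$$
\|\xi\|_*^2=\sum_c\sum_{e\ni c}\xi_{e\to c}^T\,J_{c\to e}\,\xi_{e\to c},\qquad |\xi|^2\le\|\xi\|_*^2\le2\kappa|\xi|^2 .
$$

\emph{Step 2: the bound on $Q_0$.} The spectrum of $\widetilde J$ lies in $[1,3\kappa]$. For each $k$, the scaled Chebyshev polynomial of degree $k+1$ can be written as $1-x\,p_k(x)$, where $p_k$ has degree $k$ and
\begin{equation}\label{cheb}
|x^{-1}-p_k(x)|\le2\Big(\frac{\sqrt{3\kappa}-1}{\sqrt{3\kappa}+1}\Big)^{k+1}\le2e^{-2(k+1)/\sqrt{3\kappa}}\qquad(1\le x\le3\kappa).
\end{equation}
Take $k=\lfloor D/2\rfloor$. Then $p_k(\widetilde J)$ vanishes between copies of agents at distance greater than $D$, as in \cite{DMS}.

Let $\mathcal A$ be a class at $c$. By Lemma~\ref{unwrap}, $(E_e^TP_cE_{e'})_{e,e'\in\mathcal A}$ is a principal submatrix of $\widetilde P$. Its off-diagonal blocks coincide with those of $\widetilde P-p_k(\widetilde J)$. Deleting the diagonal blocks at most doubles an operator norm, so the off-diagonal part has norm at most $4e^{-D/\sqrt{3\kappa}}$. Thus the Euclidean norm of $Q_0$ is at most $\delta=12\kappa e^{-D/\sqrt{3\kappa}}$. Put $\eta=\kappa\delta$. By the hypothesis on $D$ and Step~1,
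\begin{equation}\label{eta}
\eta\le12\kappa^2(10\kappa)^{-5/2}\le\frac1{24\sqrt\kappa},\qquad \|Q_0\|_*\le\sqrt{2\kappa}\,\delta\le2\eta .
\end{equation}

\emph{Step 3: the energy balance at a node.} Let $\xi$ be supported on the messages $\xi_e$ that enter $c$ through a class $\mathcal A$, and let $\mathcal A'$ be the other class. Define $u$ by
\begin{equation}\label{u}
\Big(J_c+\sum_{e\ni c}E_eJ_{e\to c}E_e^T\Big)u=\sum_{e\in\mathcal A}E_eP_e^{-1}\xi_e ,
\end{equation}
and put $u_e=E_e^Tu$. For $e\in\mathcal A'$ we have $u_e=(Q_1\xi)_{c\to e}$. For $e\in\mathcal A$ we have $u_e=\xi_e+r_e$, where $r_e=(Q_0\xi)_{c\to e}$. Multiplying (\ref{u}) by $u^T$ gives
\begin{equation}\label{flux}
u^TJ_cu+\|Q_1\xi\|_*^2=\Phi:=\sum_{e\in\mathcal A}(\xi_e+r_e)^T(J_{c\to e}\xi_e-J_{e\to c}r_e).
\end{equation}
Dropping the nonpositive terms $-r_e^TJ_{e\to c}r_e$, we obtain
$$
\Phi\le\|\xi\|_*^2+\sum_{e\in\mathcal A}r_e^T(J_{c\to e}-J_{e\to c})\xi_e\le\|\xi\|_*^2+2\kappa\delta|\xi|^2\le(1+\eta)^2\|\xi\|_*^2 .
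$$
Hence $\|Q_1\xi\|_*\le(1+\eta)\|\xi\|_*$ at every node.

Now let $c$ have color $1$ or $3$. Its separators are disjoint, so restricting (\ref{u}) to $S_e$ gives $E_e^TJ_cu=J_{c\to e}\xi_e-J_{e\to c}r_e$ for $e\in\mathcal A$. Therefore
$$
\Phi=\sum_{e\in\mathcal A}u_e^TE_e^TJ_cu\le|u|\,|J_cu|\le\sqrt\kappa\;u^TJ_cu .
$$
By (\ref{flux}), at such a node
\begin{equation}\label{loss}
\|Q_1\xi\|_*^2\le(1-\kappa^{-1/2})\,\Phi\le(1-\kappa^{-1/2})(1+\eta)^2\|\xi\|_*^2 .
\end{equation}

\emph{Step 4: three iterations.} Different pairs $(c,\mathcal A)$ have orthogonal inputs and orthogonal outputs, so the estimates of Step~3 can be summed. Split the messages into six orthogonal subspaces according to the colors of sender and receiver. The matrix $Q_1$ maps messages from color $a$ to color $a'$ into messages from $a'$ to the third color. Thus $Q_1^3$ preserves each subspace and passes through each color once. In particular, (\ref{loss}) applies twice, and
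$$
\|Q_1\|_*\le1+\eta,\qquad\|Q_1^3\|_*\le(1+\eta)^3(1-\kappa^{-1/2}).
$$
Expanding $(Q_0+Q_1)^3$ and using (\ref{eta}),
$$
\|Q^3\|_*\le\|Q_1^3\|_*+(1+3\eta)^3-(1+\eta)^3\le1+12\eta-\kappa^{-1/2}\le1-\frac1{2\sqrt\kappa}.
$$
Take cube roots and apply Proposition~\ref{basic}.
\end{proof}

With one cluster of each color, $Q_0=0$ and $H$ has at most one loop, which is the situation of \cite[Theorem~4]{Du}. Theorem~\ref{three} shows that any number of such loops can coexist. It places no bound on the degrees of $G$ or $H$, or on the dimensions of the variables.

\subsection{Convergence Analysis of the Beliefs on Planar Networks}

We use the following theorem of Liu \cite[Theorem~1.3]{Liu}, proved independently by Distel \cite{Distel}; the planar case is in \cite{Bonamy}. \emph{For every graph $X$ there is a constant $\beta_X$ such that, for every $D>0$, every graph with no $X$ minor has a three-colored cover with gap $D$ by sets of diameter at most $\beta_XD$.} By shrinking the sets we may take the cover to be a partition.

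\begin{theorem}\label{planar}
For every graph $X$ there is a constant $C_X$ with the following property. Let $G$ be a network with no $X$ minor, and let $s\ge2$.
\begin{enumerate}
\item[(a)] There is a cluster graph of the network, with clusters of diameter at most $C_X\sqrt s\log s$, on which GBP converges for every linear Gaussian model of SNR at most $s$.
\item[(b)] There is a cluster graph, with clusters of diameter at most $C_X\sqrt s\log s$, on which every GMRF on $G$ with $I\preceq J\preceq sI$ has a factorization for which GBP converges. Here a GMRF on $G$ is one with $J_{ij}=0$ whenever $\dist(i,j)>1$.
\end{enumerate}
In both cases $\rho(Q)\le1-1/(18\sqrt s)$, and the belief means converge to the exact means.
\end{theorem}

\begin{proof}
Let $D=15\sqrt s\log(90s)$, the gap that Theorem~\ref{three} requires for $\kappa=9s$. Multiplying all $J_c$ by the same constant does not change $Q$. In both parts we take equal weights $\omega_{c,i}\in\{1,\frac12,\frac13\}$.

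(a) Take a three-colored partition $\{U_c\}$ with gap $D+2$. Put $V_c=\bigcup_{n\in U_c}\mathcal N(n)$, and let $c(n)=c$ for $n\in U_c$. The cover $\{V_c\}$ has gap $D$. The matrices (\ref{fact}) satisfy $\frac13I\preceq J_c\preceq(1+s)I$, and they couple only agents at distance at most $2$. Since $3(1+s)\le9s$, Theorem~\ref{three} applies.

(b) We use an exact variant of the IMS localization formula \cite{Simon}. Let $b=\lceil11\sqrt s\rceil$, and take a three-colored partition $\{U_c\}$ with gap $D+2b$. The sets $V_c=\{i:\dist(i,U_c)<b\}$ form a cover with gap $D$.

For each color $a$, let $t_a(i)$ be the minimum of $b$ and the distance from $i$ to the parts of color $a$. The vector $\phi(i)=(1-t_a(i)/b)_{a=1,2,3}$ has length at least $1$. Put $\chi(i)=\phi(i)/|\phi(i)|$. Radial projection onto the unit sphere from outside does not increase distances, so $|\chi(i)-\chi(j)|^2\le3/b^2$ for adjacent agents. Hence $K_{ij}=\chi(i)^T\chi(j)$ satisfies
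$$
0\le K_{ij}^{-1}-1\le2/b^2\qquad\text{whenever }\dist(i,j)\le1 .
$$

Let $N=J-\frac12I$. Define $N'_{ij}=N_{ij}/K_{ij}$ when $\dist(i,j)\le1$, and $N'_{ij}=0$ otherwise. For $v\in\{-1,0,1\}^3$, let $N^v$ keep the blocks of $N$ with $t(i)-t(j)=v$. This matrix is a Fourier coefficient of $\theta\mapsto\Omega_\theta N\Omega_\theta^{-1}$, where $\Omega_\theta=\operatorname{diag}(e^{\ii\theta\cdot t(j)}I)$ is unitary. So $\|N^v\|\le s$. On the support of $N^v$, the number $K_{ij}$ depends only on $i$. It follows that
$$
\|N'-N\|\le27\cdot\frac{2s}{b^2}\le\frac12,\qquad\text{and so}\qquad0\preceq N'\preceq sI .
$$

For a cluster $c$ of color $a$, let $X_c$ multiply $x_i$ by $\chi_a(i)$ if $i\in V_c$, and by $0$ otherwise. Clusters of the same color are disjoint and not adjacent, so $\sum_cX_cN'X_c=N$. Therefore
$$
J_c=X_cN'X_c+\tfrac12\operatorname{diag}(\omega_{c,i}I)_{i\in V_c},\qquad h_c=(\omega_{c,i}h_i)_{i\in V_c}
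$$
is a factorization with $\frac16I\preceq J_c\preceq(s+\frac12)I$. Since $6s+3\le9s$, Theorem~\ref{three} applies again.
\end{proof}

When the degrees are bounded, the width in Theorem~\ref{planar} is independent of the number of agents. The excluded minor was used only to obtain the partition. So the theorem holds, with some diameter bound depending on $s$, for every class of networks of asymptotic dimension at most two. Sensors in the plane with a bounded communication range are an example: the brick pattern in the proof of Theorem~\ref{grid} supplies the partition.

The belief covariances are not exact, but they are exponentially accurate away from the places where three colors meet.

\begin{corollary}
In the setting of Theorem~\ref{three}, suppose that the ball of radius $r\le D/2$ about agent $i$ meets clusters of at most two colors. Then, for every cluster $V_c$ that contains $i$,
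$$
\|(P_c)_{ii}-(J^{-1})_{ii}\|\le4e^{-r/\sqrt{3\kappa}} .
$$
\end{corollary}

\begin{proof}
The ball meets at most two clusters, which span at most one edge of $H$. Lifting them to $\T$ identifies $\widetilde J$ with $J$ on the ball. For $k=\lfloor r/2\rfloor$, the diagonal blocks of $p_k(\widetilde J)$ and $p_k(J)$ at $i$ therefore agree. Both operators have spectrum in $[1,3\kappa]$, so the bound follows from (\ref{cheb}) and Lemma~\ref{unwrap}.
\end{proof}

\section{GBP Divergence Analysis}

In this section $H$ is an arbitrary cluster graph of the network, with the factorization (\ref{fact}). We assume nothing about the shape of its clusters or the size of the trees $T_i$.

\subsection{Divergence Caused by Two Loops}

Let $\Gamma$ be the factor graph, with an edge between $f_n$ and $x_i$ for each $i\in\mathcal N(n)$. Map $f_n$ to $c(n)$ and $x_i$ to $c(i)$, and map the edge between them to the path in $T_i$ that joins these nodes. A closed walk of $\Gamma$ at $x_j$ then determines an element of the free group $\mathbb F=\pi_1(H,c(j))$, which we call its \emph{holonomy}. The group $\mathbb F$ acts freely on $\T$ and permutes the copies of each variable. We write $|p-q|$ for distance in $\T$.

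The next lemma lets us find eigenvalues of $Q$ without computing the messages.

\begin{lemma}\label{gen}
Let $o$ be a scalar coordinate of the unwrapped model, and let $p$ be any node of $\T$. The power series
$$
Z(z)=\sum_{g\in\mathbb F}\widetilde P[go,o]\;z^{|p-gp|}
$$
is a rational function, and each of its finite poles is the reciprocal of an eigenvalue of $Q$.
\end{lemma}

\begin{proof}
Choose $k$ so that $o$ occurs at a node within distance $k$ of $p$. Suppose that the path from $p$ to $gp$ has edges $e_1,\dots,e_t$, with $t\ge2k+2$. Applying (\ref{markov}) at $e_{k+1},\dots,e_{t-k}$ gives
$$
\widetilde P[go,o]=\big(\widetilde P[go,S_{e_{t-k}}]P_{e_{t-k}}^{-1}\big)\;Q_{e_{t-k},e_{t-k-1}}\cdots Q_{e_{k+2},e_{k+1}}\;\widetilde P[S_{e_{k+1}},o].
$$
The first factor depends only on the image in $H$ of the last $k+1$ edges. The last factor depends only on the image of the first $k+1$ edges.

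The elements $g$ with $|p-gp|=t$ correspond bijectively to the non-backtracking walks of length $t$ in $H$ that start and end at the node under $p$. Summing over the middle of the walk, the coefficient of $z^t$ is a finite sum of terms $a^TQ^{t-2k-1}a'$, with vectors $a,a'$ independent of $t$. So $Z$ is a polynomial plus a finite sum of terms $z^{2k+1}a^T(I-zQ)^{-1}a'$.
\end{proof}

\begin{theorem}\label{two}
There is an absolute constant $C_0$ with the following property. Suppose that two closed walks of $\Gamma$ at the same variable node have length at most $b$, and that their holonomies do not commute. Then there is a linear Gaussian model on the network, with SNR at most $C_0b^2$ and variables of dimension at most $C_0b$, for which $Q$ has an eigenvalue of real part greater than $1$.
\end{theorem}

\begin{proof}
Let the walks be based at $x_j$, with holonomies $\alpha$ and $\beta$. Messages may take very different times to travel around them in $H$. We first construct four walks with almost equal travel times.

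\emph{Step 1: four balanced walks.} Each nontrivial element of $\mathbb F$ translates $\T$ along a line, its axis. We use the standard facts about axes in \cite[Section~1]{CM}.

If the axes of $\alpha$ and $\beta$ are disjoint, put $g_1=\alpha\beta$ and $g_2=\beta\alpha$. Both of their axes contain the shortest path between the axes of $\alpha$ and $\beta$. Let $p$ be a node on that path.

If the axes meet, let $p$ be a common node. Name the elements so that the translation length of $\alpha$ is at least that of $\beta$, and put $g_1=\alpha$ and $g_2=\beta\alpha\beta^{-1}$. The axis of $g_2$ contains $\beta p$.

In both cases $g_1$ and $g_2$ are conjugate, so they have the same translation length $\tau\ge1$. The node $p$ lies on the axis of $g_1$ and within distance $\tau$ of the axis of $g_2$. Noncommuting elements of a free group satisfy no relation, so $g_2\ne g_1^{\pm1}$. The two axes therefore share no segment of length $\tau$. Otherwise $g_1$ and $g_2^{\pm1}$ would agree at an end of that segment, and the action is free.

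Let $M\ge20$ be an integer, to be fixed in Step~4, and call $g_1^{\pm M},g_2^{\pm M}$ the \emph{letters}. For a letter $a$ we have $M\tau\le|p-ap|\le(M+2)\tau$. For distinct letters $a,a'$, the paths from $p$ to $ap$ and to $a'p$ share an initial segment of length $k(a,a')\le2\tau$. In a reduced word, the cancellations at the two ends of a letter thus do not overlap, and
\begin{equation}\label{len}
|p-a_1\cdots a_np|=|p-a_1p|+\sum_{l=1}^{n-1}\Delta(a_l,a_{l+1}),
\end{equation}
where
$$
\Delta(a,a')=|p-a'p|-2k(a^{-1},a')\in[(M-4)\tau,\,(M+2)\tau].
$$
In particular, distinct reduced words are distinct elements of $\mathbb F$.

\emph{Step 2: the model.} Choose $m\equiv1\pmod4$ with $3Mb<m\le3Mb+4$. Each letter is the holonomy of a closed walk at $x_j$ of even length at most $3Mb$. Continue this walk back and forth along the edge $x_jf_j$, whose image in $H$ is a point, until it has length $m$. It then ends at $f_j$.

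Let $K$ consist of two vertices joined by four internally disjoint paths of length $m$. The four walks define a map from $K$ to $\Gamma$. Each vertex $v$ of $K$ that is mapped to a variable node $x_i$ becomes a scalar coordinate of $x_i$. Each vertex $u$ that is mapped to a factor node $f_n$ becomes a scalar coordinate of $y_n$. For adjacent $u$ and $v$, put
$$
A_{uv}=\frac{\sigma}{\sqrt{\deg u\,\deg v}},\qquad\text{where}\quad\sigma=\frac1{\sinh(\theta/m)},\quad\sinh\theta=\frac18 .
$$
All other coefficients are zero, and an agent that has received no coordinate gets one that is unobserved. A normalized adjacency matrix has norm at most $1$, so $\|A\|\le\sigma\le9m$. Once $M$ is an absolute constant, this gives the stated bounds on the SNR and the dimensions.

\emph{Step 3: the unwrapped covariance.} We have $\widetilde J=I+\widetilde A^T\widetilde A$, where the rows of $\widetilde A$ are the copies of the observations. The nonzero entries of $\widetilde A$ form a covering graph of $K$. Let $o$ be the copy, at the base point of $\T$, of the branch vertex that is mapped to $x_j$. A closed walk of $K$ with holonomy $g$ lifts to a walk from $o$ to $go$.

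The non-backtracking closed walks that traverse $2k$ of the paths have as holonomies exactly the reduced words of length $2k$, each once. By Step~1, the component of $o$ is therefore the universal cover of $K$. This is the $4$-regular tree with each edge replaced by a path of length $m$.

Put $\varphi=\pi/2-\ii\theta/m$ and $w=-\ii/2$. Then
$$
\cos\varphi=\ii/\sigma,\qquad\sin m\varphi=\cosh\theta,\qquad\cos m\varphi=\ii/8=(w^{-1}+3w)/4 .
$$
At a vertex at distance $nm+l$ from $o$, with $0\le l\le m$, define
$$
\psi=w^n\,\frac{\sin((m-l)\varphi)+w\sin(l\varphi)}{\sin m\varphi}.
$$
This function is square-summable because $3|w|^2<1$. At vertices of degree two, the average of $\psi$ over the neighbors is $\psi\cos\varphi$. At a branch vertex at distance $nm>0$, that average minus $\psi\cos\varphi$ equals
$$
w^n\,\frac{\sin\varphi}{\sin m\varphi}\Big(\frac{w^{-1}+3w}4-\cos m\varphi\Big)=0 .
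$$
Let $B$ be the self-adjoint operator with off-diagonal blocks $\widetilde A$ and $\widetilde A^T$. We have shown that $(B-\ii)(\sqrt{\deg}\,\psi)$ is supported at $o$. It is nonzero, since $\ii$ is not an eigenvalue of $B$. The block of $(B-\ii)^{-1}=(B+\ii)(B^2+I)^{-1}$ on the variables is $\ii\widetilde P$. Consequently
\begin{equation}\label{green}
\widetilde P[go,o]=(-1/4)^k\,\widetilde P[o,o]
\end{equation}
if $g$ is a reduced word of length $2k$. For all other $g$, the copy $go$ lies in another component and $\widetilde P[go,o]=0$.

\emph{Step 4: the pole.} Index vectors and matrices by the four letters. Let $v_a=z^{|p-ap|}$. Let $N_{aa'}=z^{\Delta(a,a')}$ for $a'\ne a^{-1}$, and $N_{aa'}=0$ for $a'=a^{-1}$. By (\ref{len}) and (\ref{green}),
\begin{equation}\label{Z}
\frac{Z(z)}{\widetilde P[o,o]}=1-\frac14\,v^TN\Big(I+\frac14N^2\Big)^{-1}\mathbf 1 .
\end{equation}
Substitute $z=e^{-\zeta/(M\tau)}$. Every nonzero entry of $v$ and $N$ becomes $e^{-x\zeta}$ for some $x$ with $|x-1|\le4/M$.

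Suppose first that all these $x$ equal $1$. Then $N=e^{-\zeta}N_0$, where $N_0$ has eigenvalues $3,1,1,-1$ and $N_0\mathbf 1=3\cdot\mathbf 1$. The right side of (\ref{Z}) is then
$$
1-\frac{3e^{-2\zeta}}{1+\frac94e^{-2\zeta}} .
$$
It has a simple pole at $\zeta_0=\log\frac32+\frac{\ii\pi}2$. On the circle $|\zeta-\zeta_0|=\frac14$, the matrix $I+\frac14N^2$ is invertible, and the contour integral of this function is nonzero.

The integral depends continuously on the sixteen numbers $x$ near $1$. So it remains nonzero once $M$ is a sufficiently large absolute constant, and we fix such an $M$. Then (\ref{Z}) has a pole $\zeta$ inside the circle, where $\operatorname{Re}\zeta>0.15$ and $|\operatorname{Im}\zeta|<2$. By Lemma~\ref{gen}, $\lambda=e^{\zeta/(M\tau)}$ is an eigenvalue of $Q$. Since $M\tau\ge20$,
\[
\operatorname{Re}\lambda\ge\Big(1+\frac{0.15}{M\tau}\Big)\Big(1-\frac2{(M\tau)^2}\Big)>1 .\qedhere
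\]
\end{proof}

By Proposition~\ref{basic}(c), GBP does not converge for this model. Damping the messages by a factor $t\in(0,1]$ replaces $Q$ by $(1-t)I+tQ$. This matrix still has an eigenvalue of real part greater than $1$, so no damping factor restores convergence.

\subsection{The Necessary Cluster Size on Grids}

Let $G$ be the nearest-neighbor grid on $\{1,\dots,L\}^d$, with $d\ge2$. Orient each grid edge in the increasing direction. We replace the edge from $n$ to $j$ by the walk $x_nf_nx_j$ of $\Gamma$. Its image in $H$ is the path in $T_j$ from $c(n)$ to $c(j)$. Closed walks of $G$ thus have holonomies.

We use cochains modulo $2$ on the cubical complex of the grid, and we identify a cochain with its support. Its size is written $|\cdot|$, and the coboundary is $\delta$. The following filling inequality is proved by the usual averaging of cones \cite{Gromov}.

\begin{lemma}\label{fill}
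Every cocycle $z$ of positive degree equals $\delta b$ for some cochain $b$ with $|b|\le dL|z|$.
\end{lemma}

\begin{proof}
For a vertex $v$ and a cell $\sigma=\sigma_1\times\dots\times\sigma_d$, define the chain
$$
K_v\sigma=\sum_l\{v_1\}\times\dots\times\{v_{l-1}\}\times[v_l,\sigma_l]\times\sigma_{l+1}\times\dots\times\sigma_d ,
$$
where the sum is over those $l$ for which $\sigma_1,\dots,\sigma_l$ are all points. On cells of positive dimension, $\partial K_v+K_v\partial$ is the identity. Hence $b_v=z\circ K_v$ satisfies $\delta b_v=z$.

Choose $v$ uniformly at random. A given cell of $z$ can occur in the $l$th term only if its first $l-1$ factors are $v_1,\dots,v_{l-1}$. This has probability at most $L^{1-l}$, and the cell then occurs for at most $L^l$ choices of $\sigma$. So the expectation of $|b_v|$ is at most $dL|z|$.
\end{proof}

The next proof follows the successive filling arguments of Gromov \cite{Gromov} and Karasev \cite{Karasev}. Commutativity of holonomies supplies the cocycles to be filled, and their separation gains the factor $r$.

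\begin{proposition}\label{top}
Let $1\le r\le L$ be an integer. Suppose that any two closed walks of $G$ with the same base point and of length at most $6r$ have commuting holonomies. Then $H$ has width at least $rL^{d-2}/(9d^4)$.
\end{proposition}

\begin{proof}
\emph{Step 1: cochains from $H$.} For a node $c$, let $t_c$ be the set of agents $n$ with $c(n)=c$. For an edge $e$ of $H$, let $u_e$ be the set of grid edges whose image uses $e$. Then
\begin{equation}\label{tc}
\sum_ct_c=1,\qquad\delta t_c=\sum_{e\ni c}u_e,\qquad|t_c|\le|V_c|,\qquad\sum_{e\ni c}|u_e|\le2d|V_c| .
\end{equation}
For the last bound, the image of a grid edge with head $j$ is a simple path in $T_j$. It uses at most two edges at $c$, and it uses none unless $j\in V_c$. Each agent is the head of at most $d$ grid edges.

Every nontrivial element of a free group is a power $\gamma^k$ of an element $\gamma$ that is not a proper power, and $\gamma$ is unique up to inversion. Two nontrivial elements commute only if they are powers of the same $\gamma$. Suppose that the boundary of a unit square has nontrivial holonomy $\gamma^k$. We call $\gamma$, taken up to conjugacy and inversion, the \emph{type} of the square. Let $z_\gamma$ be the set of squares of type $\gamma$ for which $k$ is odd. Let $n_\gamma(e)$ be the parity of the number of times that a closed walk representing $\gamma$ traverses $e$. Then
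\begin{equation}\label{ue}
\delta u_e=\sum_\gamma n_\gamma(e)z_\gamma,\qquad\sum_{e\ni c}n_\gamma(e)=0\pmod 2 .
\end{equation}

Each $z_\gamma$ is a cocycle. Indeed, the fundamental group of the edge graph of a unit $3$-cube is generated by closed walks of length at most $6$. Their holonomies commute, so they lie in one maximal cyclic subgroup. All nontrivial faces therefore have the same type. The parity of the exponent is additive on cycles modulo $2$, and the six face boundaries sum to zero.

\emph{Step 2: filling the $z_\gamma$.} Define the \emph{$\gamma$-level} of a grid edge as the distance from its nearer endpoint to the set of corners of squares of type $\gamma$. The levels of two edges of one square differ by at most $1$. Let $Y_\gamma$ be the set of edges of $\gamma$-level less than $r$.

Two nontrivial squares with corners at distance at most $2r-1$ give closed walks of length at most $4r+2\le6r$ with a common base point. So they have the same type. It follows that the sets $Y_\gamma$ are pairwise disjoint.

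Let $b_\gamma$ be a cochain of least size with $\delta b_\gamma=z_\gamma$. We claim that
\begin{equation}\label{bg}
|b_\gamma|\le\frac{3d^2L}r\,|u_e\cap Y_\gamma|\qquad\text{for every $e$ with }n_\gamma(e)=1 .
\end{equation}
Choose a level $l\in\{0,\dots,r-1\}$ that contains at most $|u_e\cap Y_\gamma|/r$ edges of $u_e$. Let $u'$ be the part of $u_e$ at levels at most $l$, and consider the cocycle $\delta u'+z_\gamma$ on a square.
\begin{itemize}
\item If all four edges have level at most $l$, then the square has no type other than $\gamma$. The cocycle vanishes there by (\ref{ue}).
\item Otherwise the square does not have type $\gamma$, and all its edges have level at least $l$. The cocycle vanishes there unless the square contains an edge of $u_e$ of level exactly $l$.
\end{itemize}
An edge lies in at most $2d$ squares, so $|\delta u'+z_\gamma|\le2d|u_e\cap Y_\gamma|/r$. Fill this cocycle by Lemma~\ref{fill} and add $u'$. The result has coboundary $z_\gamma$ and size at most $(1+2d^2L/r)|u_e\cap Y_\gamma|$. This proves (\ref{bg}).

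\emph{Step 3: filling the $u_e$.} By (\ref{ue}), the cochain $u_e+\sum_\gamma n_\gamma(e)b_\gamma$ is a cocycle. By (\ref{bg}) and the disjointness of the $Y_\gamma$, its size is at most $4d^2(L/r)|u_e|$. Lemma~\ref{fill} writes it as $\delta a_e$, with
$$
|a_e|\le4d^3(L^2/r)\,|u_e| .
$$
By (\ref{tc}) and (\ref{ue}), the function $k_c=t_c+\sum_{e\ni c}a_e$ has zero coboundary, so it is constant on the grid. Every edge of $H$ has two ends, so $\sum_ck_c=\sum_ct_c=1$. Hence some $k_c$ is identically $1$. For that node,
\[
L^d\le|t_c|+\sum_{e\ni c}|a_e|\le\Big(1+\frac{8d^4L^2}r\Big)|V_c|\le\frac{9d^4L^2}{r}\,|V_c| .\qedhere
\]
\end{proof}

\begin{theorem}\label{grid}
Let $w_d(L,s)$ be the least width of a cluster graph of the grid $\{1,\dots,L\}^d$ on which GBP converges for every linear Gaussian model of SNR at most $s$. There is an absolute constant $s_0$, and for each $d\ge2$ there are constants $c_d,C_d>0$, such that (\ref{law}) holds for all $L\geq 2$ and $s\ge s_0$.
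\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $s_0=\max\{2,144C_0\}$ and $r=\min\{L,\lfloor\sqrt{s/s_0}\rfloor\}$. A closed walk of $G$ of length at most $6r$ gives a closed walk of $\Gamma$ of length at most $12r$, and $C_0(12r)^2\le s$. Suppose that GBP converges on $H$ for all models of SNR at most $s$. By Theorem~\ref{two} and Proposition~\ref{basic}(c), the hypothesis of Proposition~\ref{top} holds. So the width is at least $rL^{d-2}/(9d^4)$.

\emph{Upper bound.} A junction tree whose clusters are triples of consecutive slices has width at most $3L^{d-1}$. It remains to achieve width $O(\sqrt s\log s)\,L^{d-2}$.

Let $D'=\lceil15\sqrt s\log(90s)\rceil+2$. For integers $k\equiv l\pmod2$, give the color $k\bmod3$ to the brick
$$
\{n:\;kD'\le n_1<(k+2)D',\;\;lD'\le n_2<(l+1)D'\}.
$$
Distinct bricks of the same color differ by at least $3$ in $k$ or by at least $2$ in $l$. So the nonempty bricks form a three-colored partition with gap $D'$. By the proof of Theorem~\ref{planar}(a), GBP converges on the resulting cluster graph.

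To reduce the width, let $B_c$ be the union of the separators at $c$. It lies in the two layers along the boundary of the brick, so $|B_c|\le12D'L^{d-2}$. Replace $c$ by a path with one node for each value $t$ of the first coordinate on $V_c$. Node $t$ contains $B_c$ and the agents $n\in V_c$ with $|n_1-t|\le1$. Consecutive nodes have their intersection as separator. Attach all the old edges to the first node, assign each observation $n$ of the brick to node $n_1$, and divide the old prior weights among the new nodes. The result is a cluster graph of the network of width at most $17D'L^{d-2}$.

After finitely many iterations, the messages directed toward the first node of each path are constant. They carry the exact marginal of the factors on the rest of that path. From then on, the messages on the old edges obey the old recursion, so they converge. The remaining messages are continuous functions of finitely many recent messages on the old edges, so they converge as well.
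\end{proof}

The lower bound holds even if the cluster graph is chosen after the coefficients are known. The model in Theorem~\ref{two} depends on $H$ only through the two short walks and the choice among three pairs $(g_1,g_2)$. Take the direct sum of these models over all such choices. It has SNR at most $s$, its dimensions can be bounded in terms of $d$ and $s$ alone, and its matrix $Q$ is the direct sum of theirs. GBP for this one model diverges on every cluster graph of the network whose width is below the bound. Here, as throughout, a cluster contains either all of a vector $x_i$ or none of it.

\section{Conclusions}

We have extended the single-loop convergence guarantee for GBP to networks with arbitrarily many loops. On planar and minor-free networks, every linear Gaussian model and every positive definite GMRF has a factorization on which unmodified GBP converges to the exact means. For each excluded minor, the cluster diameter and the convergence rate depend only on the SNR or the condition number. On $d$-dimensional grids we have determined the necessary width, $\sqrt s\,L^{d-2}$, up to a factor $\log s$. Two is thus the largest grid dimension in which clusters of bounded size suffice.

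Three questions remain open. The first is whether the logarithm is needed. The second is whether the lower bound holds when every agent has a scalar variable: the convergence theorems cover this case, but the divergent models use vectors. The third is whether the lower bound survives when an observation may be split among several clusters, or when latent variables may be added.

\end{document}
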